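# Scale-Adaptive Compression Doubles the Error: The Long-Run Behavior of Communication-Efficient Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature map compressors for Split Learning (SL), such as Top-$k$ and mask-encoded sparsification (MS), take their resolution from the vector being compressed, while backpropagation treats them as the identity. We ask where such training ends up. For a linear server with squared loss and a realizable target, we show that the excess risk in every nondegenerate steady state is exactly twice the best achievable from the transmitted features. The factor does not depend on the compressor, data, batch size or learning rate. For isotropic Gaussian regression, we prove that SGD approaches this state from orthogonal initialization, and we determine its learning curve as the learning rate $\eta$ tends to zero. The risk first falls to the best linear decoding error. It then climbs to twice that value over order $\eta^{-2}$ rounds, while the features grow to order $\eta^{-1/2}$. A periodic rescaling, which preserves the network's function and needs no communication, removes the factor.

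## 1 Introduction

Split Learning lets a small device train a large model by handing the later layers to a server [1]. The device must upload a feature map for every sample, so these maps are usually compressed. Zhou et al. [2] proposed mask-encoded sparsification for this purpose. It sends the $k$ largest entries exactly and quantizes the others on a grid whose spacing is proportional to the smallest retained entry.

The analysis in [2] replaces the Jacobian of the compressor by the identity and bounds the convergence rate in terms of the compression errors $E_t$ along the run. These errors are treated as given. For MS, however, they are produced by training: multiplying the features by $\lambda$ multiplies the error by $\lambda$. This raises a question. *What feature scale does training select, and what does that choice cost?*

The two parties disagree about the scale. The server sees noisy features and shrinks its weights, as least squares requires. The client sees a shrunken prediction and enlarges its features. This enlarges the noise too, and the server shrinks again. We show that the process stops only when the server's updates fluctuate enough to add a second copy of the compression error.

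Our contributions are the following.

- **A doubling law.** The excess risk minus twice the optimal decoding error is a linear combination of the two mean updates. Every nondegenerate steady state therefore has exactly twice the optimal error (Theorem 1).
- **The learning curve.** In a Gaussian model we determine the small-step limit of full-matrix minibatch SGD over $\tau/\eta^2$ rounds, for every $\tau$ (Theorem 4). In large dimension this covers MS with the sparsity and mask width of [2]. For Top-$k$ with a retained fraction below 12%, training ends up worse than predicting zero.
- **A remedy.** Periodically halving the client's last layer and doubling the server's layer brings the factor arbitrarily close to one (Theorem 6).

## 2 Related Work

### 2.1 Split Learning

Convergence bounds with compressed features appear in [2, 3], with terms that depend on the compression error. AQ-SGD [4] and EF-VFL [5] control this error by storing features of samples that will be revisited. We study memoryless compression of fresh samples and compute the risk that training attains.

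### 2.2 Training Through a Compressor

**Straight-through estimation.** The identity backward rule is the straight-through estimator [6]. Its dynamics have been studied for quantized activations [7], quantized linear regression [8], linear models of vector-quantized autoencoders [9], and rounded activations and weights over long runs [10].

Growth of encoder outputs under this rule was noted in [11]. Mack et al. [12] are closest to our motivation. They observe the growth experimentally, attribute it to an error that scales with the features but is detached from the gradient, and propose a modified backward pass. That qualitative mechanism is theirs. To our knowledge, the exact factor two and the learning curve leading to it are new.

**Scale drift.** Gradient flow conserves the difference of squared norms of adjacent homogeneous layers [13], and SGD noise breaks this law [14]. Growth limited by the step size is known as the edge of stability [15]. Pashakhanloo and Zavatone-Veth [16] find scale growth up to such a ceiling in undercomplete linear autoencoders. The drift studied here comes from compression and is already present in the mean flow.

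**The factor two.** Forcing a reconstruction to have the distribution of its source costs at most a factor two in squared error [17]. Our factor has a related origin: the client's update forces the prediction to have the energy of the target, although the loss contains no such constraint.

## 3 Feature Map Compression in the Long Run

This section sets up the model, identifies its steady states, and shows that SGD approaches one. Matrix norms and inner products are Frobenius unless stated otherwise.

### 3.1 Problem Formulation

Let $x$ be the input of the last client layer, with $\Lambda=\mathbb E xx^\top$. The label is $y=Mx+\xi$, where $\mathbb E[\xi\mid x]=0$. The client computes $z=Wx\in\mathbb R^d$ and uploads $\hat z=C(z)$, where $C$ may use independent randomness. The server predicts $A\hat z$. All second moments are finite.

In each round the clients together supply $n$ fresh i.i.d. samples, whose average is written $\operatorname{avg}$. With squared loss, the training rule of [2] is

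$$
W_{t+1}=W_t-\eta\operatorname{avg}A_t^\top(A_t\hat z-y)x^\top,\qquad
A_{t+1}=A_t-\eta\operatorname{avg}(A_t\hat z-y)\hat z^\top. \tag{1}
$$

We use the signed form of MS, with $1\le k<d$ and mask width $b$. It keeps the $k$ entries of largest magnitude. If $Top_{\min}$ is the smallest of these magnitudes, every other entry is rounded toward zero to a multiple of $Top_{\min}/(2^b-1)$. The case $b=1$ is Top-$k$.

The excess risk and the optimal decoding error are

$$
R(W,A)=\mathbb E\|A\hat z-Mx\|^2,\qquad R^*(W)=\min_A R(W,A).
$$

Put $G=\mathbb E\hat zx^\top$ and $\Sigma=\mathbb E\hat z\hat z^\top$, both functions of $W$. The mean gradients in (1) are

$$
g^c=A^\top(AG-M\Lambda),\qquad g^s=A\Sigma-MG^\top.
$$

We consider $W$ for which $\Sigma$ is invertible. The optimal server is then $\bar A=MG^\top\Sigma^{-1}$.

A *steady state* is a client matrix $W$ together with a distribution $\pi$ of server matrices, with finite second moments, such that $\mathbb E_\pi g^c=0$ and $\mathbb E_\pi g^s=0$. It describes a client whose features have settled while the server continues to fluctuate. Section 3.3 shows that this separation of time scales arises by itself.

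### 3.2 Gradient Analysis

**Theorem 1 (Doubling Law).** *For every compressor and data distribution as above, the following hold.*

*(i) If $G$ is square and invertible, then for every $A$,*

$$
R(W,A)=2R^*(W)+\langle g^c,\Sigma G^{-\top}\rangle+\langle g^s,M\Lambda G^{-1}-2\bar A\rangle. \tag{2}
$$

*In particular, every steady state with invertible $G$ has $\mathbb E_\pi R=2R^*(W)$.*

*(ii) In any steady state, $\ker G$ is invariant under $B=M^\top M\Lambda$. Let $R_0$ be the trace of $B$ on $\ker G$. Then $\mathbb E_\pi R\ge 2R^*(W)-R_0$, with equality if $G$ has rank $d$.*

*Proof.* Expanding the square gives

$$
R=\operatorname{tr}(\Sigma A^\top A)-2\operatorname{tr}(A\Sigma\bar A^\top)+\operatorname{tr}B,\qquad
R^*=\operatorname{tr}B-\operatorname{tr}(\bar A\Sigma\bar A^\top).
$$

Since $g^s=(A-\bar A)\Sigma$, it follows that

$$
R=2R^*+\operatorname{tr}(\Sigma A^\top A)-\operatorname{tr}B-2\langle g^s,\bar A\rangle. \tag{3}
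$$

For (i), use $\Sigma A^\top=GM^\top+(g^s)^\top$ to obtain

$$
\begin{aligned}
\langle g^c,\Sigma G^{-\top}\rangle
&=\operatorname{tr}(\Sigma A^\top A)-\operatorname{tr}(\Sigma A^\top M\Lambda G^{-1})\\
&=\operatorname{tr}(\Sigma A^\top A)-\operatorname{tr}B-\langle g^s,M\Lambda G^{-1}\rangle.
\end{aligned}
$$

Substitution in (3) proves (2).

For (ii), let $S=\mathbb E_\pi A^\top A$. The server condition gives $\mathbb E_\pi A=\bar A$. The client condition then gives $SG=\bar A^\top M\Lambda$, that is,

$$
(\Sigma S)G=GB.
$$

Thus $\ker G$ is $B$-invariant, and $G$ conjugates the action of $B$ modulo $\ker G$ to the action of $\Sigma S$ on the range of $G$. All eigenvalues of $\Sigma S$ are nonnegative. Hence $\operatorname{tr}(\Sigma S)\ge\operatorname{tr}B-R_0$, with equality if $G$ is onto. Averaging (3) completes the proof. ∎

The term $R_0$ accounts for target directions that are dropped altogether. The next statement identifies the source of the fluctuation when there is no sampling noise.

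**Corollary 2 (Full-Batch Steady States Have White Features).** *Consider a steady state in which $\pi$ is invariant under $A\mapsto A-\eta g^s$. Suppose that $G$, $M$ and $\mathcal E=\mathbb E(\bar A\hat z-Mx)(\bar A\hat z-Mx)^\top$ are invertible. Then $\Sigma=(2/\eta)I$.*

*Proof.* Let $V=S-\bar A^\top\bar A$. From $SG=\bar A^\top M\Lambda$ we get

$$
VGM^\top=\bar A^\top(M\Lambda M^\top-\bar A\Sigma\bar A^\top)=\bar A^\top\mathcal E.
$$

So the positive semidefinite matrix $V$ is invertible. The update multiplies $A-\bar A$ on the right by $I-\eta\Sigma$, and invariance gives $V=(I-\eta\Sigma)V(I-\eta\Sigma)$. Evaluating both quadratic forms at an eigenvector of $\Sigma$ with eigenvalue $\lambda>0$ yields $(1-\eta\lambda)^2=1$. ∎

In such a state every direction of the server lies at the edge of stability. The compressed features have equal power in all directions, however unequal their importance to the target.

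### 3.3 Convergence Analysis

We now prove that training approaches a doubled steady state.

**Assumption 1 (Gaussian Regression).** We have $d\ge2$, $x\sim N(0,I_d)$, $M=I$, and independent noise $\xi\sim N(0,\sigma^2I)$ with $\sigma\ge0$. The matrix $W_0$ is orthogonal and $A_0=0$.

The following constants are computed with $\hat z=C(x)$:

$$
\beta=\mathbb E\hat z_1x_1,\qquad \gamma=\mathbb E\hat z_1^2,\qquad D=1-\frac{\beta^2}{\gamma},\qquad \mu=\frac{2\beta D}{\gamma},
$$

$$
\kappa=\Big(1-\frac1n\Big)\gamma^2+\frac{\mathbb E\|\hat z\|^4}{nd},\qquad
\nu=\frac{\mathbb E\big[\|(\beta/\gamma)\hat z-y\|^2\|\hat z\|^2\big]}{nd}.
$$

**Assumption 2 (Scale-Adaptive Compression).** The norm $\|C(z)\|$ is at most a constant times $\|z\|$. For every $\lambda>0$, every signed permutation $\Pi$ and almost every $z$, the vector $C(\lambda\Pi z)$ has the law of $\lambda\Pi C(z)$. Moreover, $\beta,D,\nu>0$.

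Under these assumptions, $R^*(W)=dD$ whenever $WW^\top$ is a positive multiple of $I$.

**Assumption 3 (Stable Isotropy).** The quantity

$$
\theta(u,v)=u-v-\frac{1-D}{D}(2u-v-1)
$$

is less than $1$ at both of the pairs

$$
(u_o,v_o)=\Big(\frac{\mathbb E\hat z_1x_1x_2^2}{\beta},\frac{\mathbb E\hat z_1\hat z_2x_1x_2}{\gamma}\Big),\quad
(u_d,v_d)=\Big(\frac{\mathbb E\hat z_1x_1(x_1^2-x_2^2)}{2\beta},\frac{\mathbb E\hat z_1^2(x_1^2-x_2^2)}{2\gamma}\Big).
$$

These are two inequalities about the compressor alone. Proposition 5 verifies them.

**Two time scales.** Write $W=\lambda W'$ and $A=A'/\lambda$. By Assumption 2 the risk is unchanged, and $(W',A')$ follows (1) with

$$
\text{client step }\varepsilon=\eta/\lambda^2,\qquad \text{server step }\alpha=\eta\lambda^2. \tag{4}
$$

Large features therefore make the client slow and the server fast.

Consider general steps $\varepsilon\le\alpha\le1$, and put $Y=(A,A^\top A)$ and $\hat\Sigma=\operatorname{avg}\hat z\hat z^\top$. The server update is $A\mapsto A(I-\alpha\hat\Sigma)+\alpha\operatorname{avg}y\hat z^\top$. For fixed $W$, the mean increment of $Y$ is thus affine in $Y$. Call its linear part $-\alpha\mathcal L$. When $\mathcal L$ is invertible, the increment equals $-\alpha\mathcal L(Y-\bar Y)$ for a unique $\bar Y$. Both $-g^c$ and $R$ are affine in $Y$, and we denote their values at $\bar Y$ by $F_\alpha(W)$ and $R_\alpha(W)$.

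The coefficients of these affine maps are polynomial in $\alpha$ and smooth in invertible $W$, even if $C$ is discontinuous. To see this, substitute $x=W^{-1}z$ and differentiate the density of $z\sim N(0,WW^\top)$.

The next lemma uses the corrector method of stochastic approximation [18]. We need a version that is uniform as $\alpha\to0$ and requires only slightly more than two moments.

**Lemma 3 (Averaging).** *Let $U$ be a compact set of invertible matrices, $q\in(1,2]$ and $c>0$. Suppose that*

$$
\big(\mathbb E\|A(I-\alpha\hat\Sigma)\|^{2q}\big)^{1/(2q)}\le(1-c\alpha)\|A\|\quad\text{for all }A\text{ and all }W\in U. \tag{5}
$$

*Start from any $(W_0,A_0)$, and let $\overline W$ solve $\overline W'=F_\alpha(\overline W)$ from $W_0$. Suppose that the ball of radius $r$ around $\overline W(s)$ lies in $U$ for all $s\le\varepsilon N$, where $\varepsilon N\le s_1$. Put $\rho=\varepsilon/\alpha$. Then for $0<\delta<r$,*

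$$
\max_{t\le N}\Big\{\|W_t-\overline W(\varepsilon t)\|+\Big|\varepsilon\sum_{i<t}R(W_i,A_i)-\int_0^{\varepsilon t}R_\alpha(\overline W)\,ds\Big|\Big\}\le\delta
$$

*except with probability at most*

$$
K(1+\|A_0\|^{2q})\big(\rho^{1-1/q}+\varepsilon^{q-1}/\alpha\big)/\delta.
$$

*Restricted to the event that $W_t\in U$ for all $t<N$, the matrix $A_N$ has $L^{2q}$ norm at most $(1-c\alpha)^N\|A_0\|+K$. The constant $K$ depends only on $U,q,c,s_1$ and the model.*

*Proof.* We first bound $\mathcal L^{-1}$. The operator $\mathcal L$ is block triangular, with diagonal blocks $A\mapsto A\Sigma$ and $(\mathrm{Id}-\mathcal T)/\alpha$, where

$$
\mathcal T(S)=\mathbb E(I-\alpha\hat\Sigma)S(I-\alpha\hat\Sigma).
$$

By (5) and Jensen's inequality, $\|A\Sigma\|\ge c\|A\|$. The map $\mathcal T$ preserves positive semidefiniteness and multiplies the trace of such matrices by at most $1-c\alpha$. It therefore contracts the trace norm of symmetric matrices by that factor. So $\mathcal L^{-1}$ is bounded, and hence Lipschitz, on $U$, uniformly in $\alpha$.

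Let $\zeta$ be the first time that $W_t\notin U$. By Minkowski's inequality, $a_t=\|A_t\mathbf 1_{t\le\zeta}\|_{L^{2q}}$ satisfies $a_{t+1}\le(1-c\alpha)a_t+K\alpha$. This proves the moment claim. Put $Z=1+\|A_0\|^2$. Restricted to $\{t<\zeta\}$, each of

$$
Y_t,\qquad Y_{t+1},\qquad (Y_{t+1}-Y_t)/\alpha,\qquad (W_{t+1}-W_t)/\varepsilon
$$

has $L^q$ norm at most $KZ$.

Let $X_t=(W_t,\varepsilon\sum_{i<t}R(W_i,A_i))$. Its mean increment is $\varepsilon f(W_t,Y_t)$, with $f$ affine in $Y$. Set $\bar f=(F_\alpha,R_\alpha)$ and $\Gamma=(\partial_Yf)\mathcal L^{-1}$. Extend both from $U$ to bounded Lipschitz functions of all $W$, and write $\Gamma_t=\Gamma(W_t)$. Since $f-\bar f=\Gamma\mathcal L(Y-\bar Y)$, for $t<\zeta$ we have

$$
(X_{t+1}+\rho\Gamma_{t+1}Y_{t+1})-(X_t+\rho\Gamma_tY_t)
=\varepsilon\bar f(W_t)+m_{t+1}+\rho(\Gamma_{t+1}-\Gamma_t)Y_{t+1}.
$$

Here $m_{t+1}$ is a martingale difference with $L^q$ norm at most $KZ\varepsilon$. Summing up to $N\wedge\zeta$ leaves three errors.

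1. The inequalities of Doob and von Bahr–Esseen [19] give $\mathbb E\max_t\|\sum_{i\le t}m_i\|^q\le K\sum_i\mathbb E\|m_i\|^q$. The martingale thus contributes at most $KZ\varepsilon^{1-1/q}$ in expectation.
2. Since $\Gamma$ is bounded and Lipschitz, $\|\Gamma_{t+1}-\Gamma_t\|\le K\|W_{t+1}-W_t\|^{q-1}$. By Hölder's inequality, the last terms contribute at most $KZ^q\rho N\varepsilon^{q-1}\le KZ^q\varepsilon^{q-1}/\alpha$.
3. On a block of $\lceil1/\alpha\rceil$ rounds, $\max\|Y_t\|$ has $L^q$ norm at most $KZ$, by summing increments. There are at most $K/\rho$ blocks, so $\rho\,\mathbb E\max_t\|\Gamma_tY_t\|\le KZ\rho^{1-1/q}$.

Gronwall's inequality bounds the deviation up to $N\wedge\zeta$ by $K$ times these errors, plus a discretization error $K\varepsilon$. A deviation of at most $\delta<r$ forces $\zeta>N$. Markov's inequality and $\varepsilon\le\rho$ finish the proof. ∎

Define

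$$
\chi(h)=\frac{\gamma\nu h}{D(2\gamma-\kappa h)},\qquad h_*=\frac{2\gamma D}{\gamma\nu+\kappa D}<\frac{2\gamma}{\kappa}.
$$

The function $\chi$ increases from $0$ to $1$ on $[0,h_*]$. Hence the solution of

$$
h'(\tau)=\mu\big(1-\chi(h(\tau))\big),\qquad h(0)=0 \tag{6}
$$

increases to $h_*$.

**Theorem 4 (Learning Curve of Compressed SL).** *Under Assumptions 1–3, fix $\tau>0$ and let $T=\lfloor\tau/\eta^2\rfloor$. As $\eta\to0$, the iterates (1) satisfy, in probability,*

$$
\max_{t\le T}\big\|\eta W_tW_t^\top-h(\eta^2t)I\big\|\to0
$$

*and*

$$
\frac1T\sum_{t<T}R(W_t,A_t)\;\to\;\frac{dD}{\tau}\int_0^\tau\big(1+\chi(h(s))\big)\,ds=dD\Big(2-\frac{h(\tau)}{\mu\tau}\Big). \tag{7}
$$

*The limit is strictly increasing in $\tau$. It tends to $dD$ as $\tau\to0$ and to $2dD$ as $\tau\to\infty$.*

*Proof.* See Appendix A. ∎

**Proposition 5 (Admissible Compressors).** *Assumptions 2 and 3 hold for:*

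1. *MS with $b=2$ and $k/d\to0.01$, for all sufficiently large $d$;*
2. *Top-$k$ with $k/d$ tending to any limit in $(0,1)$, for all sufficiently large $d$;*
3. *randomly rotated MS, $z\mapsto O^\top\mathrm{MS}(Oz)$ with a fresh Haar orthogonal matrix $O$, for all $b\ge1$ and $1\le k<d$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The regime $\eta\approx\sqrt{\tau/T}$ is the usual square-root scaling of the learning rate. In this regime the compression errors $E_t$ that enter [2, Theorem 3] reach order $T^{1/4}$, so they cannot be regarded as constants. Batch size and label noise affect $h_*$ and the speed of the deterioration, but not its final size. Lowering $\eta$ postpones it.

## 4 Periodic Rebalancing

This section removes the additional error by using the scale symmetry of the compressor.

### 4.1 Algorithm Details

The additional error is governed by the server's effective step size $h=\eta\|W\|^2/d$. The map $(W,A)\mapsto(W/2,2A)$ divides $h$ by four and leaves the predictions unchanged.

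> **Algorithm 1: SL with Periodic Rebalancing**
>
> **Parameters:** learning rate $\eta$, period parameter $\tau_0$.
>
> 1. In every round, perform update (1).
> 2. After every $\lceil\tau_0/\eta^2\rceil$ rounds, the clients set $W\leftarrow W/2$ and the server sets $A\leftarrow2A$.

Unlike the remedy of [12], this leaves the backward rule as it is.

### 4.2 Error Analysis

**Theorem 6 (Rebalancing Removes the Doubling).** *Under Assumptions 1–3, let $0<4\mu\tau_0/3<h_*$. For every $\tau>0$, the average excess risk of Algorithm 1 over $\lfloor\tau/\eta^2\rfloor$ rounds converges in probability, as $\eta\to0$, to a number at most*

$$
dD\big(1+\chi(4\mu\tau_0/3)\big)=dD\big(1+O(\tau_0)\big).
$$

*The bound does not depend on $\tau$.*

*Proof.* See Appendix C. ∎

### 4.3 Time Complexity

Rebalancing costs one multiplication per weight per period. Both parties know the schedule, so it requires no message.

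## 5 Numerical Values

Table 1 evaluates the formulas as $d\to\infty$, at the sparsity levels used in [2]. The entries are Gaussian integrals; we report no training experiments.

**Table 1.** Excess risk per coordinate. The zero predictor has risk $1$.

| Compressor | $\beta$ | $\gamma$ | Early risk $D$ | Long-run risk $2D$ |
|---|---|---|---|---|
| Signed MS, 1% kept, $b=2$ | 0.666 | 0.533 | 0.169 | 0.338 |
| Top-$k$, 4.125% kept | 0.244 | 0.244 | 0.756 | 1.512 |

For Top-$k$, $1-D$ is the retained fraction of the energy. It falls below one half when fewer than about 12.4% of the entries are kept. In that range, sufficiently long training loses more than it initially gained.

## 6 Conclusion

Scale-adaptive compression with an identity backward pass changes the destination of training. For linear servers and realizable targets, every nondegenerate steady state pays the optimal decoding error exactly twice. In the isotropic Gaussian model, SGD approaches such a state along an explicit curve, and periodic rebalancing prevents it.

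The steady-state law holds for arbitrary data and compressors. The convergence theorem uses Assumptions 1–3 and takes $\eta\to0$ before $\tau\to\infty$. Nonlinear servers, momentum, weight decay and normalization layers are not analyzed here.

## A Proof of Theorem 4

We first study the averaged flow. We then follow SGD while the feature scale is bounded, while it grows, and once it is of order $\eta^{-1/2}$. Throughout, $O$ denotes an orthogonal matrix.

**Step 1: the averaged flow on isotropic features.** Rotational invariance of $(x,y)$ gives $F_\alpha(WO)=F_\alpha(W)O$ and $R_\alpha(WO)=R_\alpha(W)$. Hence $P=\overline W\,\overline W^\top$ satisfies an autonomous equation $P'=\Phi_\alpha(P)$, where $\Phi_\alpha=F_\alpha W^\top+WF_\alpha^\top$.

Take $W=I$ and $\alpha=h<2\gamma/\kappa$. Symmetry gives

$$
G=\beta I,\qquad \Sigma=\gamma I,\qquad \bar A=(\beta/\gamma)I,\qquad \mathbb E\hat\Sigma^2=\kappa I.
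$$

The server update sends $A-\bar A$ to $(A-\bar A)(I-h\hat\Sigma)-h\Xi$, where $\Xi=\operatorname{avg}(\bar A\hat z-y)\hat z^\top$. We have $\mathbb E\Xi=0$ and $\mathbb E\Xi^\top\Xi=\nu I$. Therefore $\bar Y=(\bar A,\bar A^\top\bar A+vI)$, where

$$
v=(1-2\gamma h+\kappa h^2)v+h^2\nu,\qquad\text{that is,}\qquad \gamma v=D\chi(h).
$$

It follows that $F_h(I)=(\beta/\gamma)(D-\gamma v)I$ and $R_h(I)=d(D+\gamma v)$. Rescaling gives

$$
\Phi_\alpha(pI)=\mu\big(1-\chi(\alpha p)\big)I,\qquad R_\alpha(\sqrt p\,O)=dD\big(1+\chi(\alpha p)\big). \tag{8}
$$

At any scale (4), the substitution $h=\alpha p$ and $\tau=\alpha s=\eta^2t$ turns (8) into the differential equation in (6).

**Step 2: stability during growth.** At $\alpha=0$, the second diagonal block of $\mathcal L$ is $S\mapsto\Sigma S+S\Sigma$. So $\Phi_\alpha(P)$ is jointly smooth near $\alpha=0$ wherever $\Sigma\succ0$. At $\alpha=0$ we have $\bar Y=(\bar A,\bar A^\top\bar A)$. With $\Omega=\mathbb E\hat zz^\top=GW^\top$, this gives

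$$
F_0(W)W^\top=\Sigma^{-1}\Omega\big(I-P^{-1}\Omega^\top\Sigma^{-1}\Omega\big). \tag{9}
$$

For $z\sim N(0,P)$, the derivative of $\mathbb E f(z)$ at $P=I$ in a symmetric direction $H$ is $\frac12\mathbb E[f(x)(x^\top Hx-\operatorname{tr}H)]$. By sign and permutation symmetry, the derivatives of $\Omega$ and $\Sigma$ are $\beta uH$ and $\gamma vH$. Here $(u,v)=(u_o,v_o)$ if $H$ has zero diagonal, and $(u,v)=(u_d,v_d)$ if $H$ is diagonal and traceless. Differentiating (9) shows that the derivative of $\Phi_0$ in these directions is $\mu\theta(u,v)H$. In the direction $I$ it is zero.

Let $\mathcal M_{\alpha,s}$ be the time-$s$ flow of $\Phi_\alpha$ followed by division by $4$, and put $s_0=3/\mu$. By (8), $\mathcal M_{0,s_0}(I)=I$. Since $\Phi_0$ is homogeneous of degree zero, the linearized equation along $P=(1+\mu s)I$ is $H'=\mu\theta H/(1+\mu s)$. The derivative of $\mathcal M_{0,s_0}$ at $I$ thus acts on three orthogonal subspaces, which span the symmetric matrices, by the factors

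$$
4^{-1},\qquad 4^{\theta(u_o,v_o)-1},\qquad 4^{\theta(u_d,v_d)-1}.
$$

All three are less than $1$ by Assumption 3.

Choose a compact neighborhood $U$ of $\{\sqrt p\,O:1\le p\le4\}$, consisting of invertible matrices, on which $\Sigma\succeq\gamma I/2$. There,

$$
\mathbb E\|A(I-\alpha\hat\Sigma)\|^4\le(1-2\gamma\alpha+K\alpha^2)\|A\|^4.
$$

By continuity we can fix $\omega\in(1/2,1)$ and small $\delta_0,h_0,r>0$ such that the following hold for all $\alpha\le h_0$ and $s\in[s_0,s_0+h_0]$:

- Condition (5) holds on $U$ with $q=2$ and $c=\gamma/4$.
- The map $\mathcal M_{\alpha,s}$ is $\omega$-Lipschitz on $\mathcal B=\{P:\|P-I\|\le\delta_0\}$, and maps it into the concentric ball of radius $(1+\omega)\delta_0/2$.
- Averaged trajectories starting with $WW^\top\in\mathcal B$ keep their $r$-neighborhoods in $U$ up to time $s$.

**Step 3: bounded scale.** Over $O(1/\eta)$ rounds, (1) converges in probability to its mean flow. Indeed, on compact sets of states with invertible $W$, the drift is Lipschitz and the accumulated martingale has variance $O(\eta)$, so Doob's and Gronwall's inequalities apply. The mean flow has the form $W=wW_0$, $A=aW_0^\top$, with

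$$
w'=a(1-\beta aw),\qquad a'=w(\beta-\gamma aw),\qquad (w,a)(0)=(1,0).
$$

Since $\gamma>\beta^2$, the region $\{w\ge1,\ 0\le aw\le1/\beta\}$ is forward invariant. In it $0\le w'\le1/\beta$, and

$$
(\beta w^2-a^2)'=2(\gamma-\beta^2)(aw)^2.
$$

Suppose that $w$ were bounded. Then $aw$ would be square integrable with bounded derivative, so $aw\to0$. This would give $a'\ge\beta/2$ eventually, contradicting $a\le1/\beta$. Hence $w\to\infty$.

Fix a large $\lambda_0$. There is a deterministic time $t_0=O(1/\eta)$ at which $W_{t_0}/\lambda_0\to W_0$ in probability, and $\|\lambda_0A_{t_0}\|\le1+\sqrt d/\beta$ with probability tending to one. Up to $t_0$, both $\eta W_tW_t^\top$ and $\eta^2\sum_{i<t}R(W_i,A_i)$ tend uniformly to zero.

**Step 4: growing scale.** Put $\lambda_j=2^j\lambda_0$, $\alpha_j=\eta\lambda_j^2$ and $\varepsilon_j=\eta/\lambda_j^2$. Let $J$ be the first index with $\alpha_J>h_0$, so that $J\to\infty$ as $\eta\to0$. Starting at $t_0$, divide time into epochs $j=0,\dots,J-1$ of $N_j=\lceil s_0/\varepsilon_j\rceil$ rounds. Let $P_j$ be the value of $WW^\top/\lambda_j^2$ at the start of epoch $j$.

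In epoch $j$, rescale by $\lambda_j$ and apply Lemma 3 with $q=2$, $\rho=\lambda_j^{-4}$ and $\delta=1/\lambda_j$. Call the epoch *good* if the lemma's deviation bound holds. In a good epoch starting with $P_j\in\mathcal B$,

$$
\|P_{j+1}-\mathcal M_{\alpha_j,\varepsilon_jN_j}(P_j)\|\le K/\lambda_j. \tag{10}
$$

For large $\lambda_0$ this implies $P_{j+1}\in\mathcal B$, so the argument can continue.

Let $\ell_j$ be the $L^4$ norm of $\lambda_jA$ at the start of epoch $j$, restricted to the event that Step 3 succeeded and all earlier epochs were good. The lemma gives

$$
\ell_{j+1}\le2e^{-cs_0\lambda_j^4}\ell_j+K.
$$

So $\ell_j$ is bounded uniformly in $j$, $\eta$ and large $\lambda_0$. Epoch $j$ is therefore the first bad one with probability at most $K/\lambda_j$. All epochs are good with probability at least $1-K/\lambda_0-o(1)$, and we work on this event.

Define $p_0=1$ and $p_{j+1}I=\mathcal M_{\alpha_j,\varepsilon_jN_j}(p_jI)$. By (10), contraction and $\omega>1/2$,

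$$
\|P_j-p_jI\|\le K\omega^j.
$$

By (8), the scalar trajectories join into a single solution $h_\eta$ of the equation in (6), with $h_\eta(\eta^2t_0)=\eta\lambda_0^2$. This solution converges to $h$ uniformly on bounded intervals.

During epoch $j$, the matrix $\eta W_tW_t^\top$ differs from $h_\eta(\eta^2t)I$ by at most $K\alpha_j\omega^j$. Since $\eta^2=\alpha_j\varepsilon_j$, the epoch's contribution to $\eta^2\sum R$ differs from the corresponding integral of $dD(1+\chi(h_\eta))$ by at most the same amount. The total error is at most

$$
K\sum_{j<J}\alpha_j\omega^j\le Kh_0\omega^J\to0.
$$

This stage ends by round $Kh_0/\eta^2$. At its end, $\eta WW^\top$ is within $o(1)$ of $\alpha_Jp_JI$, where $\alpha_Jp_J\in[h_0/2,h_*]$. Also, $A/\sqrt\eta$ has $L^4$ norm at most $\ell_J/\sqrt{h_0}$ on the good event.

**Step 5: final scale.** Rescale by $\lambda=\eta^{-1/2}$, so that $\alpha=1$ and $\varepsilon=\eta^2$. At $W=\sqrt h\,O$,

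$$
\mathbb E\|A(I-\hat\Sigma)\|^2=(1-2\gamma h+\kappa h^2)\|A\|^2.
$$

The factor is uniformly below $1$ for $h\in[h_0/2,h_*]$, because $h_*<2\gamma/\kappa$. The left side of (5) is continuous in $(q,W,A)$. By compactness of $\{\|A\|=1\}$, condition (5) therefore holds for some $q>1$ and $c>0$ on a compact neighborhood of $\{\sqrt h\,O:h_0/2\le h\le h_*\}$.

By Gronwall's inequality, the averaged trajectory from the end of Step 4 stays within $o(1)$ of the isotropic trajectory up to time $\tau$. Lemma 3 applies, and for each fixed $\delta$ its failure probability is $O(\eta^{2-2/q}+\eta^{2q-2})\to0$.

Letting $\eta\to0$ and then $\lambda_0\to\infty$ proves both limits. The closed form in (7) follows by integrating (6). The remaining claims hold because $\chi(h(s))$ increases strictly from $0$ to $1$. ∎

## B Proof of Proposition 5

**Assumption 2.** MS has the required symmetries, and

$$
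\|z\|^2\ge\langle\mathrm{MS}(z),z\rangle\ge\|\mathrm{MS}(z)\|^2\ge\|z\|^2/d. \tag{11}
$$

In particular $\beta>0$. The output lies in a finite union of $k$-dimensional subspaces, so $(\beta/\gamma)\hat z\ne x$ almost surely. Hence $D>0$, and $\nu>0$ because $\hat z\ne0$ almost surely. Random rotation preserves the symmetries and does not change these Gaussian moments.

**Assumption 3 in cases 1 and 2.** Let $g\sim N(0,1)$, with density $\varphi$. As $d\to\infty$, $Top_{\min}$ converges in probability to the corresponding quantile of $|g|$. Let $\psi$ be the scalar MS map with that fixed threshold. For $i=1,2$, we have $\hat z_i\to\psi(x_i)$ in probability and $|\hat z_i|\le|x_i|$. All moments in Assumption 3 therefore converge. Below, $\beta,\gamma,D$ denote their limits, and $0<D<1$.

Independence gives $(u_o,v_o)\to(1,1-D)$, so $\theta(u_o,v_o)\to2D-1<1$. For the other pair,

$$
u_d\to\frac12\Big(\frac{\mathbb E\psi(g)g^3}{\beta}-1\Big),\qquad
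v_d\to\frac12\Big(\frac{\mathbb E\psi(g)^2g^2}{\gamma}-1\Big).
$$

Write $Q_j(a)=\mathbb E[|g|^j\mathbf 1_{|g|\ge a}]$. Then $Q_1(a)=2\varphi(a)$, and integration by parts gives

$$
Q_{j+2}(a)=2a^{j+1}\varphi(a)+(j+1)Q_j(a).
$$

For Top-$k$, both limits equal $(Q_4/Q_2-1)/2$ evaluated at the threshold. This is at least $1$, so the limiting $\theta$ is at most $0$.

In case 1, the threshold is $3\Delta$, where $Q_0(3\Delta)=0.01$ and $\Delta\approx0.8586$. We have

$$
\mathbb E|\psi(g)||g|^j=\Delta\big[Q_j(\Delta)+Q_j(2\Delta)-2Q_j(3\Delta)\big]+Q_{j+1}(3\Delta),
$$

$$
\mathbb E\psi(g)^2|g|^j=\Delta^2\big[Q_j(\Delta)+3Q_j(2\Delta)-4Q_j(3\Delta)\big]+Q_{j+2}(3\Delta).
$$

The required values are $Q_4(3\Delta)\approx0.7477$ and the following.

| $a$ | $Q_0$ | $Q_1$ | $Q_2$ | $Q_3$ |
|---|---|---|---|---|
| $\Delta$ | 0.3906 | 0.5519 | 0.8644 | 1.5107 |
| $2\Delta$ | 0.0859 | 0.1826 | 0.3996 | 0.9039 |
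| $3\Delta$ | 0.0100 | 0.0289 | 0.0845 | 0.2497 |

They give $\beta\approx0.6655$, $\gamma\approx0.5330$, $\mathbb E\psi(g)g^3\approx2.392$ and $\mathbb E\psi(g)^2g^2\approx2.020$. Thus the limits satisfy $u_d\in(1.28,1.31)$ and $v_d\in(1.38,1.41)$. In particular $u_d-v_d<0$ and $2u_d-v_d-1>0$, so $\theta<0$.

**Assumption 3 in case 3.** Orthogonal equivariance and homogeneity give

$$
\mathbb E[\hat z\mid z]=\beta z,\qquad \mathbb E[\hat z\hat z^\top\mid z]=c_1zz^\top+c_2\|z\|^2I,
$$

with $c_2\ge0$ and $c_1+dc_2=\gamma$. For unit $z$, (11) gives $\langle\hat z,z\rangle^2\ge\|\hat z\|^2/d$. Taking expectations yields $c_1+c_2\ge\gamma/d$, so $c_1\ge0$. Both pairs in Assumption 3 equal $(1,c_1/\gamma)$. Since $0\le c_1/\gamma\le1$ and $0<D<1$,

$$
\theta=\Big(1-\frac{c_1}{\gamma}\Big)\frac{2D-1}{D}<1.\qquad∎
$$

## C Proof of Theorem 6

Let $\tilde h$ follow (6), except that it is divided by $4$ at each positive multiple of $\tau_0$. It grows by at most $\mu\tau_0$ per period. Therefore

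$$
\tilde h\le\mu\tau_0\big(1+\tfrac14+\tfrac1{16}+\cdots\big)=\tfrac43\mu\tau_0.
$$

By comparison of scalar solutions, $\tilde h\ge h(\tau_0)/4$ after the first period.

In Appendix A, choose $h_0$ so small that Step 4 ends within the first period and $h_0/2\le h(\tau_0)/4$. That proof then covers the first period.

Rebalancing occurs at deterministic times. It divides $\eta WW^\top$ by four and doubles $A/\sqrt\eta$, which is bounded in probability at those times by the moment bound of Lemma 3. Step 5 therefore applies again in each of the finitely many remaining periods. The average risk converges in probability to

$$
\frac{dD}{\tau}\int_0^\tau\big(1+\chi(\tilde h(s))\big)\,ds\le dD\big(1+\chi(4\mu\tau_0/3)\big).\qquad∎
$$
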